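\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Worst-Case Throughput of Markov Policies in an M/PH/1 Queue with Unknown Abandonment Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much throughput a single server must give up if its scheduling policy may not depend on the abandonment rate. Arrivals are Poisson, patience times are exponential, and service times are phase-type with $K$ observable phases. We construct a system in which every Markov policy falls short of the optimal throughput by a factor of at least $K^{2/5}/18$ at some abandonment rate. The exponent is sharp: every such system has a time-dependent randomized Markov policy that is within a factor $O(K^{2/5}(\log K)^{1/5})$ of optimal at all abandonment rates. Already with three phases, there need not be a Markov policy that is optimal at all rates, and the Shortest Remaining Expected Processing Time (SREPT) policy can lose an unbounded factor.
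\end{abstract}

\section{Introduction}

When customers are impatient, the order of service determines how many of them are served at all. Patience is also hard to measure, because it is not observed for the customers who complete service. A scheduling rule that works without the abandonment rate is therefore attractive. This paper determines, up to a factor of order $(\log K)^{1/5}$, the best guarantee that a Markov rule of this kind can offer when service has $K$ observable phases.

In the absence of abandonments, optimal rules need little information about the environment. Schrage \cite{Schrage} proved that serving the shortest remaining processing time minimizes the queue length for any arrival process. When only the service time distribution is known, the Gittins index policy \cite{Gittins} minimizes the mean response time in an $M/G/1$ queue, and its index does not involve the arrival rate.

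Several results suggest that a common abandonment rate may be similarly irrelevant. Atar et al.\ \cite{Atar} established the asymptotic optimality of the $c\mu/\theta$ rule, whose ranking does not involve $\theta$ when all classes share it. Dong and Ibrahim \cite{Dong} showed that Schrage's rule asymptotically maximizes throughput in overloaded many-server queues. Aalto \cite{Aalto} developed Whittle index policies for impatient customers whose service times have a decreasing hazard rate. For exponential service times, Down et al.\ \cite{Down} and Bhulai et al.\ \cite{Bhulai} gave conditions under which a fixed priority order is exactly optimal.

The closest work is that of Wu, Ayhan and Down \cite{WAD}. Their theorems state that SREPT maximizes throughput at every abandonment rate when service times are Erlang or hyperexponential with observable phases. They close by asking whether, for more general service times, throughput-optimal policies can still be chosen without reference to the abandonment rate.

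Three other lines of research are related. Zhong et al.\ \cite{Zhong} learn the parameters of a queue with abandonments from its history. Xu et al.\ \cite{Xu} obtain constant-factor approximations for a finite set of expiring jobs with known distributions, by scaling down the solution of a linear program. Lutz et al.\ \cite{Lutz} and Engelen et al.\ \cite{Engelen} study the computation of small sets of policies that cover an uncertain Markov decision process. We are not aware of an earlier bound on the worst-case ratio studied here.

Our model is that of \cite{WAD} with a general phase-type service time. Customers arrive in a Poisson stream of rate $\lambda$, each customer abandons at rate $\theta$ whether waiting or in service, phases are observable, and preemption is allowed. As in \cite{WAD}, a policy may randomize and may use the time and the current state. It may be tailored to $\lambda$ and to the service time distribution, but not to $\theta$. Some restriction on memory is needed for the question to be meaningful, because $\theta$ can be estimated consistently from the full history.

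We answer the question of \cite{WAD} in the negative, even for approximate optimality. Theorem \ref{T:three} gives two examples with three phases. In one, SREPT earns an arbitrarily small fraction of the optimal throughput, and in the other no Markov policy is optimal at two given rates. Theorem \ref{T:lower} gives a system with $K$ phases in which every Markov policy loses a factor $K^{2/5}/18$ at some $\theta\in[1/2,1]$. A version of this system forces a loss of $K^{2/5}/(18(1+H)^{1/5})$ on policies that see the states of the last $H$ time units. Theorem \ref{T:upper} shows that a time-dependent Markov policy can always limit the loss to $O(K^{2/5}(\log K)^{1/5})$.

The exponent has the following informal explanation. An overloaded queue holds about $n=\lambda/\theta$ customers, so its state reveals $\theta$ up to a relative error of $n^{-1/2}$. Within that margin, about $(K/\sqrt n)^{1/2}$ customer types can take turns at being clearly the best one to serve. On the other hand, choosing badly among $n$ customers should cost no more than a factor of about $n$. The two quantities agree at $n=K^{2/5}$. The proofs use flow balance, a likelihood ratio bound and a tagged customer, and do not require the optimality equation.

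\section{Systems With Ladder Service Times}\label{S:lower}

We begin with the general model and then specialize to the distributions that give the lower bounds.

\subsection{Problem Formulation}

A service time is the absorption time of a Markov chain on $K$ phases with initial distribution $\alpha$ (a row vector) and sub-generator $Q$. Let $h=-Q\one$ be the vector of completion rates and $\varphi(\theta)=\alpha(\theta I-Q)^{-1}h$ the Laplace transform of the service time. The state $X(t)=(x_1,\dots,x_K)$ counts the customers in each phase, and $X(0)=0$.

An action is a row vector $\sigma\geq0$ with $\sigma\one\leq1$ and $\sigma_k=0$ whenever $x_k=0$. We may regard $\sigma_k$ either as the probability of choosing phase $k$ or as the effort devoted to it. Customers enter phase $k$ from outside at rate $\lambda\alpha_k$. They leave it by abandonment at rate $\theta x_k$, by a move to phase $l\neq k$ at rate $\sigma_kQ_{kl}$, and by completion at rate $\sigma_kh_k$.

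For $H\geq0$, let $\Pi_H$ be the set of policies whose action at time $t$ is a measurable function of $t$ and of the path of $X$ on $[(t-H)^+,t]$. Thus $\Pi_0$ is the class of randomized Markov policies \cite{Guo}. A Markov policy is stationary if it does not use $t$. The throughput of a policy $\pi$ is
\[
g(\pi,\theta):=\liminf_{t\to\infty}\frac1t\,\E\int_0^t\sigma(u)h\,\mathrm du ,
\]
and $g^*(\theta)$ is its supremum over all non-anticipating policies. Our object of study is
\[
\Gamma(K):=\sup_{\lambda,\alpha,Q}\ \inf_{\pi\in\Pi_0}\ \sup_{\theta>0}\ \frac{g^*(\theta)}{g(\pi,\theta)} .
\]
Adding unreachable phases shows that $\Gamma$ is nondecreasing.

We call a customer \emph{alive} from its arrival until its patience expires, even if it has completed service in the meantime. Under every policy, the alive customers form an $M/M/\infty$ queue and include all customers present.

A row vector $z\geq0$ is \emph{$\theta$-feasible} if $z(\theta I-Q)\leq\lambda\alpha$, that is, if
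\begin{equation}\label{E:bal}
z(\theta I-Q)+\theta w=\lambda\alpha
\end{equation}
for some $w\geq0$. Multiplying $z$ by a number in $[0,1]$ preserves feasibility. Let $U(\theta)$ be the maximum of $zh$ over $\theta$-feasible $z$ with $z\one\leq1$. This is the usual relaxation in which the capacity constraint holds only on average \cite{Whittle}.

\begin{lemma}\label{L:LP}
Under any non-anticipating policy, every limit point $(z,w)$ of the time averages of $(\E\sigma,\E[X-\sigma])$ is nonnegative and satisfies \eqref{E:bal}. Consequently, $g^*(\theta)\leq U(\theta)\leq\lambda\varphi(\theta)$.
\end{lemma}
\begin{proof}
We have $X\geq\sigma$ and $\E X(t)=\int_0^t\big(\lambda\alpha+\E\sigma(u)Q-\theta\E X(u)\big)\mathrm du$. Since $\E X(t)\one\leq\lambda/\theta$, dividing by $t$ gives \eqref{E:bal}, and hence $g^*\leq U$. The last inequality holds because $(\theta I-Q)^{-1}\geq0$.
\end{proof}

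A \emph{ladder system} has entry phases $e_1,\dots,e_m$ and ladder phases $1,\dots,L$. A customer starts in each entry phase with probability $1/m$. Phase $e_i$ has rate $\nu_i$ and is followed by the ladder phases $k_i,k_i-1,\dots,1$, each of rate one. Here $0\leq k_i\leq L$, and $k_i=0$ means that service ends with $e_i$. Define
\[
c_i(\theta):=\nu_i(1+\theta)^{-k_i},\qquad \bar c(\theta):=\max_ic_i(\theta),\qquad \eta(\theta):=(H+1/\theta)\max_i\nu_i .
\]

Let $\xi=(\xi_1,\dots,\xi_m)$ be the path on $[-H,0]$ of $m$ independent stationary $M/M/\infty$ queues, each with arrival rate $\lambda/m$ and individual departure rate $\theta$. Denote its law by $\PP_\theta$. For $\pi\in\Pi_H$ and $u\geq H$, let $\sigma_i(u,\xi)$ be the effort that $\pi$ gives to $e_i$ at time $u$ when it sees the path $\xi$ in the entry phases and an empty ladder. Put
\[
\bar\sigma_i^t(\xi):=\frac1t\int_H^t\sigma_i(u,\xi)\,\mathrm du .
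\]
These functions do not depend on $\theta$, and their sum over $i$ is at most one.

\begin{lemma}\label{L:ladder}
In a ladder system, with $\max\emptyset=0$ and for every $\pi\in\Pi_H$,
\begin{align}
g^*(\theta)&\geq\E_\theta\big[\max\{c_i(\theta):\xi_i(0)>0\}\big]-\eta(\theta)\bar c(\theta),\label{E:opt}\\
g(\pi,\theta)&\leq\liminf_{t\to\infty}\E_\theta\Big[\sum_ic_i(\theta)\bar\sigma_i^t(\xi)\Big]+\eta(\theta)\bar c(\theta).\label{E:pol}
\end{align}
\end{lemma}
\begin{proof}
Let the column vector $v$ equal $(1+\theta)^{-k}$ in ladder phase $k$ and zero in the entry phases. Then $\alpha v=0$, and $h+Qv-\theta v$ equals $c_i(\theta)$ in $e_i$ and zero on the ladder. Multiplying \eqref{E:bal} by $v$ gives
\[
zh=\sum_ic_i(\theta)z_{e_i}-\theta wv .
\]
Hence the throughput is at most the lower limit of the time averages of $\E\sum_ic_i(\theta)\sigma_{e_i}$. Equality holds for the policy that serves a ladder customer if there is one, and otherwise the occupied entry phase with the largest $c_i(\theta)$. Indeed, that policy never has more than one ladder customer, so $wv=0$.

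Now count the alive customers by entry phase. The law of this process on $[t-H,t]$ tends to $\PP_\theta$ in total variation as $t\to\infty$. It agrees with $X$ on that interval unless some customer finishes its entry phase by time $t$ and has patience that expires after $t-H$. Entry phases are finished at rate at most $\max_i\nu_i$, and the residual patience at such a moment is exponential with rate $\theta$. The expected number of these customers is therefore at most $\eta(\theta)$. Since $0\leq\sum_ic_i(\theta)\sigma_{e_i}\leq\bar c(\theta)$, both bounds follow.
\end{proof}

\subsection{Suboptimality of the SREPT Policy}

The first example mixes an Erlang distribution with an exponential one. Each component alone is covered by \cite{WAD}.

\begin{theorem}\label{T:three}
Consider the three-phase ladder system with $m=2$, $L=1$, $k_1=0$ and $k_2=1$.

(i) If $\nu_1=1/3$, $\nu_2=1$ and $\lambda=\theta^2$, then $g(\mathrm{SREPT},\theta)/g^*(\theta)\to0$ as $\theta\to\infty$.

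(ii) If $\nu_1=\varepsilon$, $\nu_2=3\varepsilon$ and $\lambda=2$, where $0<\varepsilon\leq10^{-3}$, then no Markov policy is optimal at both $\theta=1$ and $\theta=3$.
\end{theorem}
\begin{proof}
We use Lemma \ref{L:ladder} with $H=0$.

(i) The expected remaining service times in $e_1$, $e_2$ and the ladder phase are $3$, $2$ and $1$. Thus SREPT serves $e_1$ only when $e_2$ is empty. Each $\xi_i(0)$ is Poisson with mean $\theta/2$. For $\theta\geq2$ we obtain
\[
g(\mathrm{SREPT},\theta)\leq\frac1{1+\theta}+\frac{e^{-\theta/2}+1/\theta}{3},\qquad
g^*(\theta)\geq\frac{1-e^{-\theta/2}-1/\theta}{3}.
\]

(ii) The pair $(c_1,c_2)$ equals $(\varepsilon,3\varepsilon/2)$ at $\theta=1$ and $(\varepsilon,3\varepsilon/4)$ at $\theta=3$. In every state, the integrand in \eqref{E:opt} is at least the one in \eqref{E:pol}. The state $\xi(0)=(1,1)$ has probability more than $1/20$ at both rates. In that state, the difference of the integrands is at least $(1-\bar\sigma_2^t)\varepsilon/4$ at $\theta=1$, and at least $(1-\bar\sigma_1^t)\varepsilon/4$ at $\theta=3$. The four error terms add up to $11\varepsilon^2$. Therefore,
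\[
\sum_{\theta\in\{1,3\}}\big(g^*(\theta)-g(\pi,\theta)\big)\geq\frac{\varepsilon}{80}-11\varepsilon^2>0.\qedhere
\]
\end{proof}

\subsection{Lower Bound for All Markov Policies}

A large loss cannot be forced merely by choosing abandonment rates that are far apart, since the queue length then tells them apart. The next lemma measures how well $\xi$ separates nearby rates. It is a one-parameter version of the link between Shtarkov's sum and Fisher information \cite{Rissanen,Shtarkov}, and it is proved in the Appendix.

\begin{lemma}\label{L:overlap}
Let $f_\theta=\mathrm d\PP_\theta/\mathrm d\PP_1$. For $1/2\leq a\leq1$,
\[
\E_1\Big[\sup_{a\leq\theta\leq1}f_\theta(\xi)\Big]\leq1+(1-a)\sqrt{2\lambda(1+H)} .
\]
\end{lemma}

\begin{theorem}\label{T:lower}
For every $K\geq1$ and $H\geq0$, there are an arrival rate and a service time distribution with $K$ phases such that every $\pi\in\Pi_H$ satisfies
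\[
g^*(\theta)\geq\frac{K^{2/5}}{18(1+H)^{1/5}}\;g(\pi,\theta)\qquad\text{for some }\theta\in[1/2,1].
\]
In particular, $\Gamma(K)\geq K^{2/5}/18$.
\end{theorem}
\begin{proof}
Fix an integer $m\geq1$ and let $d=\lceil8m^{3/2}\sqrt{1+H}\,\rceil$. For $i,j=1,\dots,m$, set
\[
\lambda=m,\qquad k_i=di,\qquad \nu_i=\varepsilon\,2^{di}e^{-i^2},\qquad \theta_j=2e^{-2j/d}-1 .
\]
This ladder system has $m+dm\leq10m^{5/2}\sqrt{1+H}$ phases. Moreover,
\[
0<1-\theta_j\leq\frac{4m}{d}\leq\frac1{2\sqrt{m(1+H)}}\leq\frac12,
\]
so Lemma \ref{L:overlap} gives $\E_1[\max_jf_{\theta_j}]\leq1+1/\sqrt2<1.71$. Choose $\varepsilon>0$ so small that $\eta(\theta_j)\leq1/(50m)$ for all $j$. Direct substitution gives
\[
c_i(\theta_j)=\varepsilon e^{j^2}e^{-(i-j)^2},\qquad \bar c(\theta_j)=c_j(\theta_j)=\varepsilon e^{j^2}.
\]

Under $\PP_{\theta_j}$, the variable $\xi_j(0)$ is Poisson with mean $1/\theta_j\geq1$. By \eqref{E:opt},
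\[
g^*(\theta_j)\geq(1-e^{-1}-0.02)\,\bar c(\theta_j)\geq0.6\,\bar c(\theta_j).
\]
Next, sum \eqref{E:pol} over $j$ and use $\sum_{l\in\mathbb Z}e^{-l^2}<1.78$ and $\sum_i\bar\sigma_i^t\leq1$. This yields
\begin{align*}
\sum_{j=1}^m\frac{g(\pi,\theta_j)}{\bar c(\theta_j)}
&\leq\liminf_{t\to\infty}\E_1\Big[\sum_i\bar\sigma_i^t\sum_jf_{\theta_j}e^{-(i-j)^2}\Big]+0.02\\
&\leq1.78\cdot1.71+0.02<3.1 .
\end{align*}
Hence $g(\pi,\theta_j)\leq(6/m)g^*(\theta_j)$ for some $j$.

Finally, let $x=\big(K/(10\sqrt{1+H})\big)^{2/5}$ and $m=\lfloor x\rfloor$. If $m\geq1$, add unreachable phases to obtain exactly $K$. Since $g^*\geq g$ in any system, the loss is at least $\max\{1,m/6\}\geq(m+1)/7\geq x/7$, also when $m=0$. The result follows from $7\cdot10^{2/5}<18$.
\end{proof}

The mean patience times in Theorem \ref{T:lower} lie between $1$ and $2$. Thus a constant-factor guarantee for all $K$-phase distributions requires an observation window of $\Omega(K^2)$ mean patience times.

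\section{General Phase-Type Service Times}\label{S:upper}

In this section, $(\alpha,Q)$ is arbitrary and may contain cycles. We show that the exponent $2/5$ cannot be increased. We first approximate the relaxation over a range of abandonment rates by a few solutions, and then implement these solutions with one server.

\subsection{Speed Vectors}

Fix $r\in[0,1]^K$, viewed as a column vector, and let $R=\operatorname{diag}(r)$. A customer follows its \emph{nominal schedule} if it receives effort $r_k$ whenever it is in phase $k$. Ignoring abandonment, its phase $Y(t)$ is then a Markov chain with sub-generator $RQ$. Let $T\in(0,\infty]$ be its completion time. With $G=(\theta I-RQ)^{-1}\geq0$, define
\[
y(\theta):=\lambda\alpha GR,\qquad \rho(\theta):=y(\theta)\one=\lambda\alpha Gr,\qquad p(\theta):=\E e^{-\theta T}=y(\theta)h/\lambda .
\]
Thus $y_k(\theta)=\lambda r_k\int_0^\infty e^{-\theta t}\PP(Y(t)=k)\,\mathrm dt$ is the load offered in phase $k$, and $p(\theta)$ is the nominal completion probability. We write $p_r$ when $r$ varies. As Laplace transforms, $y_k$, $\rho$ and $p$ are nonincreasing and convex, and each is log-convex unless it is identically zero.

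The vector $y(\theta)$ is $\theta$-feasible, with $w=\lambda\alpha G(I-R)$. Conversely, suppose that $(z,w)\geq0$ satisfies \eqref{E:bal}, and put $r_k=z_k/(z_k+w_k)$, with $0/0=0$. Then $(z+w)(\theta I-RQ)=\lambda\alpha$, so
\begin{equation}\label{E:corr}
\lambda\alpha G=z+w,\qquad y(\theta)=z .
\end{equation}

For $a>0$, call $r$ \emph{$a$-light} if $\rho(a)\leq1/2$ and $-a\rho'(a)\leq1$. The $a$-light vectors form a compact set.

\begin{lemma}\label{L:speed}
Let $a>0$.

(i) For all $r$ and $\theta>0$, we have $-\theta p'(\theta)\leq Kp(\theta)$.

(ii) If $\theta\geq a$ and $z$ is $\theta$-feasible with $z\one\leq(a/\theta)^2/2$, then some $a$-light $r$ has $\lambda p_r(\theta)=zh$.

(iii) Let $f=\min\{1,a/(2\lambda)\}$. Some $a$-light $r$ has $p_r(\theta)\geq f\varphi(\theta)/2$ for all $\theta\in[a,2a]$.
\end{lemma}
\begin{proof}
(i) For a column vector $b\geq0$,
\begin{equation}\label{E:der}
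-\frac{\mathrm d}{\mathrm d\theta}\,\alpha Gb=\sum_k(\alpha G)_k(Gb)_k .
\end{equation}
Let $\zeta_k$ be the time at which $Y$ first visits $k$. Then $(\alpha G)_k\leq\E[e^{-\theta\zeta_k}]/\theta$, and the strong Markov property gives $\E[e^{-\theta\zeta_k}](Gb)_k\leq\alpha Gb$. Each term in \eqref{E:der} is therefore at most $\alpha Gb/\theta$. Take $b=Rh$.

(ii) We use the standard extreme point argument for constrained Markov decision processes \cite{Ross}. Among the nonnegative solutions $(z',w')$ of \eqref{E:bal} with $z'h=zh$, choose an extreme point that minimizes $z'\one$. Let $\mathcal K=\{k:z'_k+w'_k>0\}$. For $k\notin\mathcal K$, the $k$th equation of \eqref{E:bal} forces $Q_{jk}=0$ whenever $z'_j>0$. The positive variables therefore appear in at most $|\mathcal K|+1$ equations. Their columns are linearly independent, so there are at most $|\mathcal K|+1$ of them. Hence the speed vector associated with $(z',w')$ has at most one coordinate in $(0,1)$.

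For this vector, apply \eqref{E:der} with $b=r$ at an arbitrary rate $s>0$, and multiply by $\lambda$. The terms with $r_k=0$ vanish. The terms with $r_k=1$ sum to at most $\rho(s)/s$, because $(Gr)_k\leq1/s$. The remaining term, if any, is at most $\rho(s)/s$ as in (i). Thus $-s\rho'(s)\leq2\rho(s)$ for all $s$. It follows that $\rho(a)\leq(\theta/a)^2\rho(\theta)\leq1/2$ and $-a\rho'(a)\leq1$. By \eqref{E:corr}, $\lambda p_r(\theta)=zh$.

(iii) Let $\hat y(\theta)=\lambda\alpha(\theta I-Q)^{-1}$. The pair $z=f\hat y(a)$, $w=(1-f)\lambda\alpha/a$ satisfies \eqref{E:bal} at rate $a$. Its speed vector $r$ has $\rho(a)=z\one\leq f\lambda/a\leq1/2$. By \eqref{E:corr} and \eqref{E:der}, with $G$ evaluated at $a$,
\[
-a\rho'(a)=a(z+w)Gr\leq z\one+\lambda\alpha Gr=2\rho(a)\leq1 .
\]
Now fix $\theta\in[a,2a]$. Put $u_k=f\hat y_k(\theta)/(2r_k)$ if $r_k>0$. Otherwise $\hat y_k\equiv0$, and we put $u_k=0$. Since $\hat y(\theta)\leq\hat y(a)$, we have $u(I-R)\leq w/2$. Therefore,
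\[
u(\theta I-RQ)=\tfrac f2\lambda\alpha+\theta u(I-R)\leq\tfrac f2\lambda\alpha+(1-f)\lambda\alpha\leq\lambda\alpha .
\]
Multiplying by $GRh\geq0$, with $G$ evaluated at $\theta$, gives $\lambda p_r(\theta)\geq uRh=f\lambda\varphi(\theta)/2$.
\end{proof}

The square root in the next lemma comes from the familiar approximation of a convex function by its tangents (see Rote \cite{Rote}).

\begin{lemma}\label{L:cover}
Let $a>0$ and $1<\omega\leq2$, and let $M\geq\sqrt{K(\omega-1)}$ be an integer. There are $a$-light vectors $r^1,\dots,r^M$ such that
\[
\max_i\lambda p_{r^i}(\theta)\geq\frac{U(\theta)}{8e}\qquad\text{for all }\theta\in[a,\omega a].
\]
\end{lemma}
\begin{proof}
For each $\theta\in[a,\omega a]$, let $r(\theta)$ maximize $p_r(\theta)$ over the $a$-light vectors. Applying Lemma \ref{L:speed}(ii) to one eighth of an optimal solution of the relaxation gives $\lambda p_{r(\theta)}(\theta)\geq U(\theta)/8>0$.

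Let $\Lambda_\theta=\log p_{r(\theta)}$ and $s(\theta)=\Lambda_\theta'(\theta)$. Lemma \ref{L:speed}(i) gives $s(\theta)\in[-K/a,0]$. For two rates $\theta,\vartheta$ in the interval, we use convexity, the choice of $r(\vartheta)$, and convexity again to obtain
\begin{align}
\Lambda_{\vartheta}(\theta)&\geq\Lambda_{\vartheta}(\vartheta)+s(\vartheta)(\theta-\vartheta)
\geq\Lambda_\theta(\vartheta)+s(\vartheta)(\theta-\vartheta)\nonumber\\
&\geq\Lambda_\theta(\theta)-\big(s(\theta)-s(\vartheta)\big)(\theta-\vartheta).\label{E:tan}
\end{align}
Since $\Lambda_\vartheta(\theta)\leq\Lambda_\theta(\theta)$, this shows that $s$ is nondecreasing. The function
\[
\psi(\theta)=\frac{\theta-a}{a(\omega-1)}+\Big(1+\frac{a\,s(\theta)}K\Big)
\]
is thus a sum of two nondecreasing terms and takes values in $[0,2]$.

Divide $[0,2]$ into $M$ equal cells. For each cell that $\psi$ meets, select one $\vartheta$ with $\psi(\vartheta)$ in that cell, and keep $r(\vartheta)$. Repeat vectors if fewer than $M$ are kept. If $\psi(\theta)$ lies in the same cell as $\psi(\vartheta)$, the increments of the two terms have the same sign and total size at most $2/M$. Their product is then at most $1/M^2$, so
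\[
\big(s(\theta)-s(\vartheta)\big)(\theta-\vartheta)\leq K(\omega-1)/M^2\leq1 .
\]
The claim now follows from \eqref{E:tan}.
\end{proof}

\subsection{Implementation With One Server}

A successful customer may need about $K$ mean patience times of service. Slowing it down by a constant factor could then reduce its completion probability exponentially in $K$. To prevent this, we give priority to the phases that customers tend to reach late.

For an $a$-light vector $r$, let $A_k=-y_k'(a)/y_k(a)$ be the mean nominal age in phase $k$, with $A_k=0$ if $y_k\equiv0$. The rule $P(r,a)$ goes through the phases in decreasing order of $A_k$, with ties broken in a fixed way. It gives phase $k$ the smaller of $r_kx_k$ and the effort not yet assigned.

Our policies will use such a rule only while the queue length stays in a window. For $K\geq2$, set
\[
\delta:=\Big(\frac{\log^2K}{K}\Big)^{1/5},\qquad n_0:=\frac{36\log K}{\delta^2}=36K^{2/5}(\log K)^{1/5},
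\]
and let $K_0$ be a sufficiently large absolute constant. In this subsection, $r$ is $a$-light, $\theta\in[a,2a]$, $n=\lambda/\theta$, and $\pi$ is a stationary policy that satisfies one of the following conditions.
\begin{itemize}
\item[(A)] The policy follows $P(r,a)$ in every state.
\item[(B)] We have $K\geq K_0$, $n\geq n_0$ and $p_r(\theta)\leq\delta^2/8$. The policy follows $P(r,a)$ whenever the number of customers present lies in $[(1-3\delta)n,(1+2\delta)n]$.
\end{itemize}
These assumptions do not depend on the unit of time. In the analysis we therefore take $\theta=1$, $\lambda=n$ and $a\in[1/2,1]$.

Build the system from a Poisson arrival process on the whole real line. Each customer carries a patience time $\tau$ and an independent service path, which gives its phase as a function of attained service. The effort given to a phase is divided equally among its customers. There are arbitrarily early times at which nobody is alive, so this defines the stationary system.

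Insert a \emph{tagged} customer with infinite patience at time $0$, and let $F\leq\infty$ be its completion time. Poisson arrivals see time averages, and a customer's patience has no effect before it expires. Hence
\begin{equation}\label{E:tag}
g(\pi,1)=n\,\E e^{-F}.
\end{equation}
Let $t_0=\log(100n)$ and $t_1=4K+36$. The following lemma is proved in the Appendix.

\begin{lemma}\label{L:window}
Suppose that (B) holds and $g(\pi,1)\leq np_r(1)$. There is an event $\mathcal E$ of probability at least $3/4$, determined by the arrival times, patience times and service paths of the untagged customers, on which the following is true. The policy follows $P(r,a)$ throughout $[-t_0,t_1]$, and no customer who arrived by time $-t_0$ is alive at time $0$.
\end{lemma}

\begin{lemma}\label{L:impl}
Under (A) or (B), we have $g(\pi,\theta)\geq\gamma\lambda p_r(\theta)$, where $\gamma=e^{-36}/4$.
\end{lemma}
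\begin{proof}
We may assume that $p(1)>0$ and $g(\pi,1)\leq np(1)$. Under (B), take $\mathcal E$ from Lemma \ref{L:window}. Under (A), let $\mathcal E$ be the whole sample space.

\emph{Work of the other customers.} For an untagged customer, let $W_k$ be the amount of service it would receive in phase $k$ on its nominal schedule before its patience expires. Then $n\E W_k=y_k(1)$. The rule $P(r,a)$ never gives a customer in phase $k$ more effort than $r_k$, so the customer never gets ahead of its nominal schedule. On $\mathcal E$, every untagged customer present during $[0,t_1]$ therefore receives at most $W_k$ units of service in phase $k$ by time $t_1$.

Let $V$ be the total of $\sum_kW_k$ over the untagged customers alive at time $0$. Then
\[
\E V=n\,\E\Big[\tau\sum_kW_k\Big]=n\int_0^\infty(1+t)e^{-t}\,\E r_{Y(t)}\,\mathrm dt=\rho(1)-\rho'(1)\leq\frac52 .
\]
Here $r_{Y(t)}=0$ after completion, and we used $-\rho'(1)\leq-\rho'(a)\leq2$. Let $Z_k(t)$ be the total of $W_k$ over the arrivals in $(0,t]$, and let $Z=\sum_kZ_k$. For $u\geq0$, define
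\[
B(u):=\inf\{t\geq0:t\geq u+V+Z(t)\}.
\]
This is an $M/G/1$ busy period with initial work $u+V$ and load $\rho(1)\leq1/2$. By Wald's identity,
\begin{equation}\label{E:wald}
\E Z_k(B(u))=y_k(1)\,\E B(u)\leq2y_k(1)(u+\E V).
\end{equation}

\emph{Delay of the tagged customer.} From now on, $Y$ and $T$ refer to the tagged customer. Its service path is independent of $(V,Z_1,\dots,Z_K,\mathcal E)$. Fix a path with $T<\infty$, and let
\[
T_k:=\sup\{t<T:A_{Y(t)}\leq A_k\},\qquad \Delta:=V+\sum_kZ_k(B(T_k)),
\]
where $\sup\emptyset=0$. Let $\kappa(t)$ be the time that the nominal schedule needs to deliver the service that the tagged customer has actually received by time $t$. Let $\beta(t)$ be the effort given at time $t$ to other customers whose value of $A$ is at least that of the tagged customer.

Work on $\mathcal E$, up to time $\min\{F,t_1\}$. In phase $l$, the tagged customer receives effort $r_l$, unless capacity runs out at or before that phase. In the latter case it receives $1-\beta(t)$. Since $0<r_l\leq1$, we have $\kappa'(t)\geq1-\beta(t)$ almost everywhere. In particular, $\kappa(t)\geq t-V-Z(t)$, so $\kappa$ is at least $T_k$ from time $B(T_k)$ on. After that time, service in phase $k$ no longer contributes to $\beta$. Hence $t-\kappa(t)\leq\int_0^t\beta(u)\,\mathrm du\leq\Delta$, and
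\begin{equation}\label{E:finish}
F\leq T+\Delta\qquad\text{on }\mathcal E\cap\{T+\Delta\leq t_1\}.
\end{equation}
By \eqref{E:wald}, the conditional mean of $\Delta$ given the tagged path is at most $5+2\sum_ky_k(a)T_k$.

\emph{Change of measure.} Let $\widehat\PP$ have density $e^{-T}/p(1)$ with respect to $\PP$. This changes only the law of the tagged path. Lemma \ref{L:speed}(i) gives $\widehat\E T=-p'(1)/p(1)\leq K$.

We claim that $\widehat\E T_k\leq A_k$. If $T_k>0$, then at time $T_k$ the chain $Y$ jumps from some phase $l$ in the set $\{j:A_j\leq A_k\}$ and never returns to that set. By the Markov property,
\[
\widehat\PP\big(T_k\in\mathrm dt,\ Y(T_k-)=l\big)=b_{kl}\,e^{-t}\,\PP(Y(t)=l)\,\mathrm dt,\qquad t>0,
\]
where $b_{kl}$ does not depend on $t$. The conditional mean of $T_k$ given $l$ is therefore $-y_l'(1)/y_l(1)$. Since $y_l$ is log-convex and $a\leq1$, this is at most $A_l\leq A_k$, which proves the claim. Consequently,
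\[
\widehat\E\Delta\leq5+2\sum_ky_k(a)A_k=5-2\rho'(a)\leq9 .
\]
By Markov's inequality, the event $\mathcal E\cap\{T\leq4K\}\cap\{\Delta\leq36\}$ has $\widehat\PP$-probability at least $1/4$. From \eqref{E:finish} we get $\E e^{-F}\geq p(1)e^{-36}/4$, and \eqref{E:tag} completes the proof.
\end{proof}

\subsection{A Policy for All Abandonment Rates}

We now return to the original unit of time and combine the preceding lemmas.

\begin{lemma}\label{L:list}
Let $K\geq K_0$. For every $(\lambda,\alpha,Q)$, there is a list $\pi_1,\dots,\pi_J$ of stationary policies, with repetitions allowed, such that $J=O(K^{2/5}(\log K)^{1/5})$ and
\[
\sum_{i=1}^Jg(\pi_i,\theta)\geq\frac{\gamma}{8e}\,g^*(\theta)\qquad\text{for all }\theta>0 .
\]
The implied constant is absolute.
\end{lemma}
\begin{proof}
The list has one part for each of three ranges of $n=\lambda/\theta$.

\emph{The range $n\leq1/K$.} Include any stationary policy that always uses full effort when customers are present. In steady state, an arrival finds the system empty with probability at least $e^{-n}$. It then completes before abandoning and before the next arrival with probability $\varphi(\theta+\lambda)$. Lemma \ref{L:speed}(i) with $r=\one$ gives $\varphi(\theta+\lambda)\geq(1+n)^{-K}\varphi(\theta)$. The throughput is thus at least $e^{-2}\lambda\varphi(\theta)\geq e^{-2}g^*(\theta)$.

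\emph{The range $1/K<n<n_0$.} For each integer $j$ with $1/K<2^j<2n_0$, let $a=\lambda2^{-j}$, and take $r$ and $f=\min\{1,2^{-j-1}\}$ from Lemma \ref{L:speed}(iii). Include $1/f$ copies of the policy that always follows $P(r,a)$. This adds $O(n_0+\log K)$ policies in total. For $j=\lceil\log_2n\rceil$ we have $\theta\in[a,2a]$. By Lemma \ref{L:impl}, the copies for this $j$ contribute at least $\gamma\lambda\varphi(\theta)/2\geq\gamma g^*(\theta)/2$.

\emph{The range $n\geq n_0$.} Let $\omega=e^{4\delta}$ and $M=\lceil\sqrt{5K\delta}\,\rceil=O(K^{2/5}(\log K)^{1/5})$. For $K_0$ large enough,
\[
1+2\delta<\omega\leq1+5\delta\leq2,\qquad \omega^{-1}\leq1-3\delta,\qquad(\delta^2/8)^\omega\geq\delta^2/16,\qquad M\delta^2\geq1 .
\]
For each integer $j$, let $a_j=\lambda\omega^{-j-1}$, and take $a_j$-light vectors $r^{j,1},\dots,r^{j,M}$ from Lemma \ref{L:cover}. Suppose that one of them has $p(a_j)>\delta^2/8$. Scaling down its feasible vector $y(a_j)$ and applying Lemma \ref{L:speed}(ii) with $\theta=a=a_j$ gives an $a_j$-light vector with $p(a_j)=\delta^2/8$. In that case, replace all $M$ vectors for this $j$ by the new one.

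For $\ell\in\{0,1,2\}$ and $i=1,\dots,M$, include the following policy $\pi_{\ell,i}$. When $N\geq1$ customers are present, it finds the unique $j\equiv\ell\pmod 3$ with $\omega^{j-1}\leq N<\omega^{j+2}$, and it follows $P(r^{j,i},a_j)$.

Given $n\geq n_0$, choose $j$ with $\omega^j\leq n\leq\omega^{j+1}$, and let $\ell\equiv j\pmod3$. Then $\theta\in[a_j,\omega a_j]$ and
\[
[(1-3\delta)n,(1+2\delta)n]\subset[\omega^{j-1},\omega^{j+2}).
\]
Each $\pi_{\ell,i}$ thus satisfies (B) with $r=r^{j,i}$ and $a=a_j$. By Lemma \ref{L:impl},
\[
\sum_{i=1}^Mg(\pi_{\ell,i},\theta)\geq\gamma\lambda\sum_{i=1}^Mp_{r^{j,i}}(\theta).
\]
If the vectors were not replaced, the right side is at least $\gamma U(\theta)/(8e)\geq\gamma g^*(\theta)/(8e)$. If they were, Jensen's inequality gives $p(\theta)\geq p(a_j)^{\theta/a_j}\geq\delta^2/16$. The right side is then at least $\gamma\lambda M\delta^2/16\geq\gamma g^*(\theta)/16$, which is again enough.
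\end{proof}

Cycling through this list gives the second main result.

\begin{theorem}\label{T:upper}
There is an absolute constant $C$ with the following property. For every arrival rate and every service time distribution with $K\geq2$ observable phases, some time-dependent policy $\pi\in\Pi_0$ satisfies
\[
g^*(\theta)\leq CK^{2/5}(\log K)^{1/5}\,g(\pi,\theta)\qquad\text{for all }\theta>0 .
\]
Consequently, $K^{2/5}/18\leq\Gamma(K)\leq CK^{2/5}(\log K)^{1/5}$.
\end{theorem}
\begin{proof}
By adding unreachable phases, we may assume that $K\geq K_0$. In round $q=1,2,\dots$, let $\pi$ use each policy of Lemma \ref{L:list} in turn for a period of length $q$. This is a Markov policy that does not depend on $\theta$.

Fix $\theta$. At the start of a period that uses $\pi_i$, couple the system with a stationary system under $\pi_i$, and give both the same future customers. The two agree from the first moment at which nobody in either system is alive. The mean time until then is bounded by a constant that depends only on $\lambda$ and $\theta$. Completion rates are at most $\max_kh_k$. Hence the expected number of completions in the period is $q\,g(\pi_i,\theta)+O(1)$, uniformly in $q$.

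By time $t$ there have been $O(\sqrt t)$ periods, and the unfinished round has length $O(\sqrt t)$. It follows that $g(\pi,\theta)=J^{-1}\sum_ig(\pi_i,\theta)$. Lemma \ref{L:list} gives the upper bound, and Theorem \ref{T:lower} gives the lower bound.
\end{proof}

\section{Concluding Remarks}

The independence from the abandonment rate found in \cite{WAD} does not extend to general phase-type service times. Among Markov policies it fails with three phases, and with $K$ observable phases the best worst-case guarantee is a fraction $K^{-2/5+o(1)}$ of the optimal throughput.

These results concern relative loss. The completion probabilities in the construction of Theorem \ref{T:lower} are very small, and the constant in Theorem \ref{T:upper} is large. We leave open whether the factor $(\log K)^{1/5}$ can be removed. We also leave open whether a single stationary policy can attain the exponent $2/5$: the lower bound covers such policies, but the policy in Theorem \ref{T:upper} uses a clock.

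\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{L:overlap}}

\begin{proof}
Let $N(u)=\sum_i\xi_i(u)$, and let $D$ be the number of departures in $(-H,0]$. The initial counts are Poisson and the arrival rates do not involve $\theta$. Hence
\[
f_\theta=e^{\lambda-\lambda/\theta}\,\theta^{D-N(-H)}\exp\Big(-(\theta-1)\int_{-H}^0N(u)\,\mathrm du\Big),
\]
and
\[
\partial_\theta\log f_\theta=\frac{\lambda/\theta-N(-H)}{\theta}+\frac1\theta\Big(D-\theta\int_{-H}^0N(u)\,\mathrm du\Big).
\]
Under $\PP_\theta$, the first term has mean zero and variance $\lambda/\theta^3$. The second is a martingale increment with variance $\E_\theta D/\theta^2=\lambda H/\theta^2$, and it is uncorrelated with the first. For $\theta\geq1/2$, the sum therefore has mean zero and variance at most $8\lambda(1+H)$. It follows that
\[
\E_1\big[(\partial_\theta f_\theta)^+\big]=\tfrac12\,\E_\theta\big|\partial_\theta\log f_\theta\big|\leq\sqrt{2\lambda(1+H)} .
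\]
Now take expectations in $\sup_{a\leq\theta\leq1}f_\theta\leq f_a+\int_a^1(\partial_\theta f_\theta)^+\,\mathrm d\theta$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{L:window}}

\begin{proof}
Take $K_0$ so large that $\delta\leq1/2$, $\delta n_0\geq4$ and $n_0\leq K$. Put $t_2=\log(100/\delta)$, so that $t_2<t_0$. Call an untagged customer \emph{old} if it arrived by time $-t_0$, and \emph{capable} if its nominal completion time is at most its patience time. Let $\mathcal E$ be the event that the following four statements about the untagged customers hold.
\begin{itemize}
\item[(a)] The number alive stays in $[(1-\delta)n,(1+\delta)n]$ throughout $[-t_0,t_1]$.
\item[(b)] The number alive and capable stays at most $\delta n$ throughout $[-t_0,t_1]$.
\item[(c)] At most $\delta n$ old customers are alive at time $-t_0+t_2$, and none at time $0$.
\item[(d)] At most $\delta n$ customers complete service by time $-t_0+t_2$ and have patience that expires after $-t_0$.
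\end{itemize}
Statements (a)--(c) do not involve the policy, and (d) involves service only before time $0$. Thus $\mathcal E$ does not depend on the tagged customer.

We first bound the probability of failure. At a fixed time, the counts in (a) and (b) are Poisson. The first has mean $n$. By the Cauchy--Schwarz inequality, the second has mean
\[
n\,\E[\tau;\,T\leq\tau]\leq n\sqrt{2p(1)}\leq\delta n/2 .
\]
A first violation of (a) or (b) occurs at time $-t_0$, at an arrival, or when a patience time expires. The expected number of these epochs is $1+2n(t_0+t_1)$. By the Mecke formula for Poisson processes, at an arrival or expiry the counts over the remaining customers have the same Poisson laws as at a fixed time. Since $\delta n\geq4$, a violation requires that the first of these counts differ from $n$ by at least $\delta n/2$, or that the second be at least $3\delta n/4$. Chernoff's bounds give
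\[
\PP\big(\text{(a) or (b) fails}\big)\leq3\big(1+2n(t_0+t_1)\big)e^{-\delta^2n/12}.
\]
With $n=vn_0$, the right side is $O(v^2K^{2-3v})$. This tends to zero as $K\to\infty$, uniformly in $v\geq1$.

By Markov's inequality, (c) fails with probability at most $e^{-t_2}/\delta+ne^{-t_0}=0.02$. For (d), completions occur at rate $g(\pi,1)\leq n\delta^2/8$ in the stationary system, and the residual patience at a completion has mean one. The count in (d) therefore has mean $g(\pi,1)(1+t_2)$. So (d) fails with probability at most $\delta(1+t_2)/8$, which also tends to zero. Hence $\PP(\mathcal E)\geq3/4$ for $K_0$ large enough.

It remains to show that, on $\mathcal E$, the number present stays in $[(1-3\delta)n,(1+2\delta)n]$ throughout $[-t_0,t_1]$. Counting the tagged customer, it is at most $(1+\delta)n+1\leq(1+2\delta)n$ by (a). Suppose that $t$ is the first time in the interval at which it is below $(1-3\delta)n$. By (a), more than $2\delta n$ untagged customers alive at time $t$ have completed service. By (d), we must have $t>-t_0+t_2$. By (c), at most $\delta n$ of these customers are old. The others arrived after $-t_0$ and were served under $P(r,a)$, which was in force on $[-t_0,t)$. They were never ahead of their nominal schedules, so they are capable. By (b), there are at most $\delta n$ of them, which is a contradiction.
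\end{proof}

\begin{thebibliography}{99}

\bibitem{Aalto} S. Aalto. Whittle index approach to multiserver scheduling with impatient customers and DHR service times. \emph{Queueing Systems} 107 (2024), 1--30.

\bibitem{Atar} R. Atar, C. Giat and N. Shimkin. The $c\mu/\theta$ rule for many-server queues with abandonment. \emph{Operations Research} 58 (2010).

\bibitem{Bhulai} S. Bhulai, H. Blok and F. M. Spieksma. $K$ competing queues with customer abandonment: optimality of a generalised $c\mu$-rule by the smoothed rate truncation method. \emph{Annals of Operations Research} 317 (2022).

\bibitem{Dong} J. Dong and R. Ibrahim. On the SRPT scheduling discipline in many-server queues with impatient customers. arXiv:2102.05789.

\bibitem{Down} D. G. Down, G. Koole and M. E. Lewis. Dynamic control of a single-server system with abandonments. \emph{Queueing Systems} 67 (2011).

\bibitem{Engelen} K. Engelen, S. Junges, G. A. P\'erez and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

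\bibitem{Gittins} J. C. Gittins. \emph{Multi-armed Bandit Allocation Indices}. Wiley, 1989.

\bibitem{Guo} X. Guo and O. Hern\'andez-Lerma. \emph{Continuous-Time Markov Decision Processes: Theory and Applications}. Springer, 2009.

\bibitem{Lutz} S. Lutz, D. Vos, M. T. J. Spaan and A. Lukina. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509.

\bibitem{Rissanen} J. Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory} 42 (1996).

\bibitem{Ross} K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. \emph{Operations Research} 37 (1989).

\bibitem{Rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48 (1992).

\bibitem{Schrage} L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Operations Research} 16 (1968).

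\bibitem{Shtarkov} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23 (1987).

\bibitem{Whittle} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability} 25A (1988).

\bibitem{WAD} R. Wu, H. Ayhan and D. G. Down. Maximizing throughput in an M/G/1 queue with customer abandonments. arXiv preprint, June 2026.

\bibitem{Xu} Y. Xu, R. Ghuge and S. Perez-Salazar. Sequential selection with expirations. arXiv:2406.15691.

\bibitem{Zhong} Y. Zhong, J. R. Birge and A. R. Ward. Learning to schedule in multiclass many-server queues with abandonment. \emph{Operations Research}, published online 2024.

\end{thebibliography}
\end{document}
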